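# Fairness and Blindness in Online Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Withholding group membership from a decision maker is a common safeguard against bias. We ask what it costs in the multi-color secretary problem, where the optimal online algorithm treats equally likely groups equally without being required to. We let each of the $k$ groups be partially ordered, with a single best candidate, and we hide the labels. Every optimal algorithm then becomes very unfair, and we determine the whole trade-off as $k\to\infty$. An algorithm that treats the groups equally up to a factor $\alpha$ can guarantee success probability $1-e^{-a}$, where $e^a=1+\alpha(1+a)$, and no more. For equal treatment this is $0.682\ldots$. Our algorithm works on every unknown partial order with $k$ maximal elements, and raises the probability guaranteed to each of them from $1/(ek)$ to the optimal $(0.682\ldots-o(1))/k$.

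## 1. Introduction

Employers and admissions offices are often asked to do two things at once: to give all groups the same chances, and to decide without knowing who belongs to which group. The tension between these demands is well known in classification (Dwork et al., 2012). In this paper we measure it in online selection, in a model where an offline decision maker meets both demands at no cost.

Our starting point is the multi-color secretary problem of Correa et al. (2021). Candidates of $k$ colors arrive in random order, each color is totally ordered, and different colors are incomparable. For equally likely colors, their optimal algorithm selects the best candidate of some color with probability at least $k^{-1/(k-1)}$, which tends to one. It also treats large groups almost equally, so fairness comes as a by-product of optimality. In that model, however, colors cannot be hidden, since two candidates share a color exactly when they can be compared. Once a group may contain incomparable members, hiding the labels has an effect. Does optimality still bring fairness? If not, what does fairness cost?

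Several works study related questions. Salem & Gupta (2024) model biased evaluations by partial orders, and Benomar et al. (2024) allow a budget of comparisons across groups. For prophet inequalities, Arsenis & Kleinberg (2022) impose individual fairness, and Ezra et al. (2024) determine the value lost when identities are hidden. To our knowledge, the cost of being both blind and fair in the secretary problem has not been considered.

### 1.1. Our Results

We introduce the *color-blind secretary problem*. Each color has a best candidate, the order is otherwise arbitrary, and the algorithm sees only comparisons. It succeeds if it selects the best candidate of some color. It is $\alpha$-fair if, given success, each color has probability between $1/(\alpha k)$ and $\alpha/k$.

For large $k$, either demand alone is almost free. A blind algorithm can succeed with probability $1-o(1)$ (Kumar et al., 2011), and so can a $(1+o(1))$-fair algorithm that sees colors (Proposition 1). Our main result is the exact asymptotic cost of both together. Some values of the trade-off are as follows.

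| Fairness $\alpha$ | $1+o(1)$ | $1.25$ | $2$ | $10$ |
|---|---|---|---|---|
| Optimal success probability as $k\to\infty$ | 0.682 | 0.748 | 0.854 | 0.980 |

The impossibility result holds even if the algorithm knows the partial order in advance, while the matching algorithm needs only $k$. It follows that every optimal blind algorithm is unfair by a factor $\Omega(k/\ln^3k)$.

These bounds match only as $k\to\infty$. For each fixed $k\ge 2$ we show that the best guarantee of an exactly fair algorithm lies between $1/e$ and $0.683\,k/(k-1)$.

## 2. The Color-Blind Secretary Problem

An instance is a finite partially ordered set $P$ of candidates, with a set $M$ of $k$ maximal elements that we call the *best* candidates. The best candidates have distinct colors, and every other candidate has the color of some best candidate above it. Comparisons across colors are allowed, although our hard instances have none. A *color-blind* algorithm knows $k$, and observes only the arrival times and order relations of the candidates seen so far. It may select one candidate, at the moment that candidate arrives.

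Without fairness this is the secretary problem on an unknown poset. Kumar et al. (2011) guarantee success probability
$$k^{-k/(k-1)}\Big(\big(1+\tfrac{\ln k}{k-1}\big)^k-1\Big)=1-O(\ln^2k/k).\tag{1}$$
Garrod & Morris (2013) obtain $k^{-1/(k-1)}$ for posets of width $k$, and $1/e$ in general. Their argument for the latter gives each maximal element probability at least $1/(ek)$, which is the best individual guarantee we know of. Freij & Wästlund (2010) achieve $1/e$ without knowing $k$, but their guarantee for a given maximal element can be arbitrarily small. Cristi et al. (2026) find sharp success probabilities for Pareto orders on random points.

### 2.1. Key Definitions

**Arrival times.** Each candidate $z$ arrives at an independent uniform time $\tau_z\in[0,1]$. An algorithm that knows $|P|$ can simulate these times from a uniformly random order. We write $P_z$ for the set of arrivals up to and including $z$, and $m(Q)$ for the number of maximal elements of $Q\subseteq P$. The *remaining time* of $z$ is $r_z=k(1-\tau_z)$. On this scale, best candidates arrive at rate one.

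**Competitive ratio.** Let $y_x$ be the probability that the algorithm selects $x\in M$, and let $s=\sum_{x\in M}y_x$ be its *success probability*. An offline algorithm can return a uniformly random maximal element, which is blind, fair and always successful. The competitive ratio is therefore the supremum of $1/s$ over instances.

**Unbiased selection.** We compare the chances of the best candidates.

**Definition 1 (fairness).** An algorithm is *$\alpha$-fair* if, on every instance and for every $x\in M$,
$$\frac{s}{\alpha k}\le y_x\le\frac{\alpha s}{k}.$$

Correa et al. (2021) condition on selecting someone, whereas we condition on success. Thus a color's share cannot be filled with candidates already known not to be its best. Among algorithms that never make such selections, Theorem 1 also holds under their definition, with an extra $O(1/k)$ in part (ii). We verify this in Appendix A.5.

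### 2.2. Optimal Online Algorithm

Fix $\alpha\ge1$, and let $a>0$ solve $\alpha=(e^a-1)/(1+a)$. The right side is increasing in $a$, and equals one at $a^*=1.146\ldots$. Define
$$\rho(b)=\begin{cases}e^b-1-b,&b\ge0,\\0,&b<0,\end{cases}\qquad \theta=\frac1{\rho(a)},\qquad T=a+\ln k,\qquad H=\lceil\sqrt k\,\rceil .$$
Since $\alpha\ge1$, we have $\theta\le1$. Let $\delta=\ln^3k/\sqrt k$. Asymptotic statements are for large $k$, with constants that depend only on $\alpha$.

#### 2.2.1. The Algorithm

While a best candidate is absent, the candidates below it may show up as a large crowd of maximal elements, among which other best candidates cannot be recognized. The algorithm waits until such crowds have cleared.

It draws $K$ uniformly from $\{k,\dots,k+H-1\}$. A candidate $z$ *qualifies* if $r_z<T$, $z$ is maximal in $P_z$, and $m(P_z)\le K$. With $K=k$ this is the test of Kumar et al. (2011) and Garrod & Morris (2013), who select the first candidate to qualify. That rule favors candidates whose arrival clears a crowd. We instead pass over the first qualifier if it comes early, and take the second.

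A further correction removes the advantage that remains. Say that an earlier candidate $z$ *qualifies alongside* $x$ if it passes the same test with $P_z\cup\{x\}$ in place of $P_z$. Call $x$ *overdue* if at least two earlier candidates qualify alongside it. This can be checked when $x$ arrives.

**Algorithm 1** FirstOrSecond($\alpha$)

```
draw K;  passed ← false
for each arriving candidate x that qualifies do
    b ← a − r_x
    if not passed and b < 0 then
        passed ← true
    else
        if passed then d ← θ·ρ(b) else d ← θ·exp(−b)·ρ(b)
        if x is overdue then, with probability d, stop and select nobody
        return x
    end
end
```

Note that $d\le1$, because $b\le a$. Rejecting at random to equalize probabilities is familiar from contention resolution (Feldman et al., 2016). What is particular here is that one explicit rule does so on all posets at once.

#### 2.2.2. Competitive Ratio and Fairness

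**Theorem 1 (trade-off, general $\alpha$).** *Fix $\alpha\ge1$, and let $a>0$ satisfy $e^a=1+\alpha(1+a)$.*

*(i) Algorithm 1 is $(\alpha+O(\delta))$-fair, and on every instance it succeeds with probability at least $1-e^{-a}-O(\delta)$.*

*(ii) For every $k\ge2$, the worst-case success probability of an $\alpha$-fair color-blind algorithm is at most $\frac{k}{k-1}(1-e^{-a})$. This holds even if different colors are incomparable and the algorithm is told $P$ up to isomorphism.*

For $\alpha>1$, running Algorithm 1 with a slightly smaller parameter makes it $\alpha$-fair for all large $k$. Hence the optimal competitive ratio of $\alpha$-fair algorithms tends to $1/(1-e^{-a})$. The two ends of the trade-off deserve separate statements.

**Corollary 1 (equal treatment).** *Let $c^*=1-e^{-a^*}=0.682\ldots$. For $\alpha=1$, Algorithm 1 selects all best candidates with the same probability up to a factor $1+O(\delta)$, and this probability is at least $(c^*-O(\delta))/k$. No color-blind algorithm, fair or not, guarantees every best candidate a probability greater than $c^*/(k-1)$.*

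**Corollary 2 (optimal algorithms are unfair).** *If an $\alpha_k$-fair color-blind algorithm guarantees success probability at least (1), then $\alpha_k=\Omega(k/\ln^3k)$.*

The obstacle to part (i) is that a crowd may appear only when some complicated combination of best candidates is absent. Our approach is to show that, from the viewpoint of one best candidate, the whole poset reduces to two random integers. Crucially, these are independent of the sorted arrival times of the other best candidates.

Fix $x\in M$ and let $L=\lceil8T\rceil$. List the other best candidates as $z_1,\dots,z_{k-1}$, from last to first arrival, and put $Z_\ell=\{z_1,\dots,z_\ell\}$. Define
$$m^+_\ell=m(P\setminus Z_\ell),\qquad m^-_\ell=m\big(P\setminus(Z_\ell\cup\{x\})\big),$$
$$I_x=\min\big(\{\ell:m_\ell^+>K\}\cup\{L\}\big),\qquad J_x=\min\big(\{\ell:m_\ell^->K\}\cup\{I_x\}\big).$$
These count the absences needed to create a crowd, with $x$ present and with $x$ absent. We have $I_x\ge1$ and $0\le J_x\le I_x$.

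Let $G_\ell$ be the probability that a Poisson variable of mean $a$ is at least $\ell$. Then $\sum_{\ell\ge1}G_\ell=a$ and $\theta G_2=e^{-a}$. Our first lemma gives the probability of selecting $x$.

**Lemma 1.** *For every instance and every $x\in M$, we have $ky_x=\mathbf E[\pi(I_x,J_x)]+O(\delta)$, where*
$$\pi(i,j)=1-G_{i+1}+(1-\theta)\sum_{\ell=j+2}^{i+1}G_\ell .$$

For $\alpha=1$ we have $\theta=1$, and the dependence on $J_x$ disappears. This is the purpose of the rejection probabilities. The next lemma shows that the law of $I_x$ hardly depends on $x$, and evaluates the success probability. Let $w_1,\dots,w_k$ be a uniformly random ordering of $M$, independent of $K$, and put
$$I^\circ=\min\big(\{\ell:m(P\setminus\{w_1,\dots,w_\ell\})>K\}\cup\{L\}\big).$$

**Lemma 2.** *For every $x\in M$, the total variation distance between $I_x$ and $I^\circ$ is at most $L/k$. Moreover, $s=\mathbf E[1-\theta G_{I^\circ+1}]+O(\delta)$.*

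**Lemma 3.** *For all $i\ge1$ and $0\le j\le i$,*
$$\frac{1-\theta G_{i+1}}{\alpha}\le\pi(i,j)\le\alpha\,(1-\theta G_{i+1}).$$

The last ingredient is a hard instance, in which one color stays hidden until the best candidates of all other colors have arrived.

**Lemma 4.** *For every $k\ge2$ and $\eta>0$ there is an instance with mutually incomparable colors and a best candidate $x$ such that every color-blind algorithm, even one that knows the instance, satisfies*
$$(k-1)\,y_x\le e^{-a}+a\,(1-s+y_x)+\eta\qquad\text{for all }a\ge0 .$$

The lemmas are proved in Appendix A. We now combine them.

*Proof of Theorem 1.* Since $I^\circ\ge1$, Lemma 2 gives $s\ge1-\theta G_2-O(\delta)=1-e^{-a}-O(\delta)$. Taking expectations in Lemma 3 and applying Lemmas 1 and 2 gives
$$s/\alpha-O(\delta)\le ky_x\le\alpha s+O(\delta).$$
As $s$ is bounded away from zero, part (i) follows.

For part (ii), if $a>k-1$ then $e^a>k$ and the claimed bound exceeds one. Otherwise, substitute $y_x\ge s/(\alpha k)$ in Lemma 4 and use $\alpha\ge1$:
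$$a+e^{-a}+\eta\ \ge\ (k-1-a)\,y_x+as\ \ge\ \frac{k-1}{k}\,s\,\Big(\frac1\alpha+a\Big).$$
The definition of $a$ gives $a+e^{-a}=(1-e^{-a})(1/\alpha+a)$. Now let $\eta\to0$. ∎

*Proof of the corollaries.* The first claim of Corollary 1 is part (i). If every best candidate is guaranteed probability $p$, then $y_x\ge p$ and $s-y_x\ge(k-1)p$ in Lemma 4. Taking $a=a^*$ and $\eta\to0$ gives
$$(k-1)p\,(1+a^*)\le a^*+e^{-a^*}=c^*(1+a^*).$$

For Corollary 2, let $a_k$ correspond to $\alpha_k$. Part (ii) and (1) give $e^{-a_k}=O(\ln^2k/k)$. Since $(e^a-1)/(1+a)$ is increasing, $\alpha_k=\Omega(k/\ln^3k)$. ∎

## 3. Visible Colors and Exact Fairness

We add two results that are not asymptotic, both proved in Appendix B. The first shows that the loss in Theorem 1 is caused by blindness. When colors are visible, the algorithm of Correa et al. (2021) carries over to partially ordered groups.

**Proposition 1 (visible colors).** *Let $k\ge2$ and $t=k^{-1/(k-1)}$. Select the first candidate after time $t$ that is better than all earlier candidates of its color. This rule succeeds with probability at least $t$ and is $t^{-2}$-fair.*

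The second shows that a blind algorithm can be exactly fair for any number of colors.

**Proposition 2 (exact fairness).** *For every $k\ge1$ there is a color-blind algorithm with $y_x=1/(ek)$ for every instance and every $x\in M$.*

The proof prescribes the selection probabilities conditional on the set of arrivals. Huang (2026) uses an invariant of this kind for the matroid secretary problem. Unlike Algorithm 1, the resulting rule is not claimed to be efficient.

## 4. Conclusion and Open Problems

The free fairness of the multi-color secretary problem depends on the groups being identifiable. When they are not, fairness and success conflict, and we determined the rate of exchange for many colors. Equal treatment costs a factor $1/c^*\approx1.466$.

We have not determined the trade-off for small $k$, nor removed the $o(1)$ from the fairness guarantee in Corollary 1. It would also be interesting to hide the number of colors, where the last-arrival problem of Wästlund (2011) may be relevant.

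## A. Proofs for Section 2

### A.1. Proof of Lemma 1

Write $I=I_x$ and $J=J_x$. Call a candidate *late* if its remaining time is less than $T$. Let $R_1<R_2<\cdots$ be the remaining times of $z_1,z_2,\dots$, and let $N$ be the number of these candidates that are late. The pair $(I,J)$ is a function of $K$ and the ordering $(z_\ell)$, so it is independent of $(R_\ell)$.

**Step 1: a good event.** Consider the $2L$ sets $Z$ of the form $Z_\ell$ or $Z_\ell\cup\{x\}$ with $0\le\ell<L$. The maximal elements of $P\setminus Z$ are $k-|Z|$ best candidates and possibly some others. If $m(P\setminus Z)\le K$, call all these others *witnesses*. If $m(P\setminus Z)>K$, choose $K+1-k+|Z|$ of them as witnesses, by a fixed rule. Each $Z$ has at most $H+L$ witnesses.

The *good event* is that:

- (a) $N<L$;
- (b) none of the numbers $m^\pm_\ell$ with $0\le\ell\le L$ equals $K+1$;
- (c) no witness is late.

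Condition (a) fails with probability at most $\binom{k-1}{L}(T/k)^L\le(eT/L)^L\le1/k$. Condition (b) fails with probability at most $2(L+1)/H$, by the choice of $K$. The witnesses are not best candidates and are determined by $K$ and $(z_\ell)$, so (c) fails with probability at most $2L(H+L)T/k$. Thus the good event is independent of $r_x$ and fails with probability $O(\delta/T)$.

Deleting a maximal element lowers $m$ by at most one. Under (b), a value $m_\ell^\pm$ above $K$ is at least $K+2$. So each of the two sequences stays above $K$ once it gets there, and $m^+_\ell>K$ implies $m^-_\ell>K$. Hence, under (b), for $0\le\ell<L$,
$$m^+_\ell\le K\iff\ell<I,\qquad m_\ell^-\le K\iff\ell<J.\tag{2}$$

**Step 2: the run on the good event.** Suppose $r_x=r<T$. By (a), every poset $Q$ tested up to the arrival of $x$ is obtained from one of the sets $P\setminus Z$ by deleting late candidates that are not best. By (c), $Q$ contains the witnesses of $Z$.

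If $m(P\setminus Z)>K$, it follows that $m(Q)>K$. Otherwise $Q$ contains all maximal elements of $P\setminus Z$, so the two posets have the same maximal elements, and the late ones among them are best candidates. In these tests, therefore, only best candidates pass, and a late best candidate passes exactly when $m(P\setminus Z)\le K$.

Let $\nu=\nu(r)=|\{\ell:R_\ell<r\}|$, $i=\min(I,N)$ and $j=\min(J,N)$. By (2):

- $x$ qualifies if and only if $\nu<I$;
- the earlier qualifiers are the $z_\ell$ with $\nu<\ell\le j$;
- the candidates that qualify alongside $x$ are the $z_\ell$ with $\nu<\ell\le i$.

So $x$ is the first qualifier when $j\le\nu<I$, the second when $\nu=j-1$, and overdue when $\nu\le i-2$. If $x$ is second, the first was passed over exactly when $R_{\nu+1}>a$, which is automatic for $r>a$. With $b=a-r$, the probability of selecting $x$ is therefore
$$h(r)=\mathbf 1_{\nu=j-1}+\mathbf 1_{r\le a}\,\Delta(r),$$
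where
$$\Delta(r)=\mathbf 1_{j\le\nu<I}\big(1-\theta e^{-b}\rho(b)\mathbf 1_{\nu\le i-2}\big)-\mathbf 1_{\nu=j-1}\big(\mathbf 1_{R_{\nu+1}\le a}+\mathbf 1_{R_{\nu+1}>a}\,\theta\rho(b)\mathbf 1_{\nu\le i-2}\big).$$
This formula defines $h(r)\in[0,1]$ off the good event as well. Since $r_x$ has density $1/k$,
$$ky_x=\mathbf E\int_0^Th(r)\,dr+O(\delta).$$

**Step 3: the integral.** The variable $N$ is binomial with parameters $k-1$ and $T/k$, so it is within total variation distance $O(T^2/k)$ of a Poisson variable of mean $T$. Given $N$, the points in $(0,T)$ are uniform. At a cost of $O(T^3/k)$ we may thus take $(R_\ell)$ to be a rate-one Poisson process independent of $(I,J)$. Fix $(I,J)$.

The first term of $h$ vanishes if $J=0$. If $J\ge1$ and $N\ge1$, its integral is $R_j-R_{j-1}$, with $R_0=0$. Given $N$, this gap has mean $T/(N+1)$. For $J\ge1$ the expected contribution is therefore
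$$\mathbf E\Big[\frac{T}{N+1}\mathbf 1_{N\ge1}\Big]=\mathbf P(N\ge2)=1-O(\delta).$$

Except with probability $(1+\ln k)/k$, the interval $(a,T)$ contains at least two points. In that case $\nu(r)\le N-2$ for all $r\le a$, and replacing $(i,j)$ by $(I,J)$ changes no indicator in $\Delta$. We make this replacement, at a cost of $O(\delta)$.

Now $\mathbf P(\nu(r)=n)=e^{-r}r^n/n!$, which as a function of $r$ is the density of a sum of $n+1$ independent standard exponentials. Given $\nu(r)$, the event $R_{\nu+1}>a$ has probability $e^{-b}$. The functions $1$, $1-e^{-b}$ and $e^{-b}\rho(b)$ are the distribution functions of sums of zero, one and two standard exponentials. By convolution, their integrals against $e^{-r}r^n/n!$ over $r\in[0,a]$ are $G_{n+1}$, $G_{n+2}$ and $G_{n+3}$.

Up to $O(\delta)$, the expected integral of $h$ is thus
$$\sum_{\ell=J+1}^{I}G_\ell-\theta\sum_{\ell=J+3}^{I+1}G_\ell+\mathbf 1_{J\ge1}\big(1-G_{J+1}-\theta\,\mathbf 1_{J<I}\,G_{J+2}\big).$$
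For $J=0$ the last bracket equals $1-G_1-\theta G_2=0$, so the factor $\mathbf 1_{J\ge1}$ can be dropped. Collecting terms gives $\pi(I,J)$. ∎

### A.2. Proof of Lemma 2

Deleting $x$ from $w_1,\dots,w_k$ leaves a uniform ordering of $M\setminus\{x\}$. Under this coupling $I_x=I^\circ$, unless $x$ is among $w_1,\dots,w_L$. This proves the first claim.

For the second, let $x$ be uniform in $M$, so that $s=\mathbf E[\pi(I_x,J_x)]+O(\delta)$ by Lemma 1. For $1\le\ell<L$, the list $(z_1,\dots,z_{\ell-1},x)$ has the law of $(w_1,\dots,w_\ell)$. Together with (2) and the bound on the failure of (b), this gives
$$\mathbf P(I^\circ=\ell)=\mathbf P(\ell\le I_x,\ m^-_{\ell-1}>K)=\mathbf P(J_x<\ell\le I_x)+O(L/H).$$
Multiply by $G_{\ell+1}$ and sum over $\ell$. Since $\sum_{\ell\ge1} G_\ell=a$ and $G_{L+1}\le(ea/L)^L\le1/k$, we obtain
$$\mathbf E\sum_{\ell=J_x+2}^{I_x+1}G_\ell=g+O(\delta),\qquad\text{where } g=\mathbf E[G_{I^\circ+1}].$$
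Hence $s=1-g+(1-\theta)g+O(\delta)=1-\theta g+O(\delta)$. ∎

### A.3. Proof of Lemma 3

We have $\pi(i,j)\ge1-G_{i+1}$ and $0\le G_{i+1}\le G_2$. The inequality $\alpha(1-G)\ge1-\theta G$ is linear in $G$. It holds at $G=0$, and both sides equal $1-e^{-a}$ at $G=G_2$. This proves the lower bound.

For the upper bound, note that
$$\pi(i,j)\le\pi(i,0)=1-\theta G_{i+1}+(1-\theta)\sum_{\ell=2}^iG_\ell,\qquad \alpha-1=\frac{(1-\theta)\rho(a)}{1+a}.$$
Since $\theta\rho(a)=1$, it suffices to prove
$$\sum_{\ell=2}^iG_\ell\le\frac{\rho(a)-G_{i+1}}{1+a}.$$
The left side is at most $a-G_1-G_{i+1}$. So it is enough that $(1+a)(a-G_1)\le\rho(a)$, that is,
$$\psi(a):=e^a-a-a^2-(1+a)e^{-a}\ge0\qquad\text{for }a\ge a^*.$$
On $[1,\infty)$ we have $\psi''(a)=e^a-2+(1-a)e^{-a}\ge e-2-e^{-2}>0$, and $\psi'(1)=e-3+1/e>0$. So $\psi$ is increasing there. Finally, $e^{a^*}=2+a^*$ and $1<a^*<1.147$ give
$$\psi(a^*)=2-(a^*)^2-\frac{1+a^*}{2+a^*}>2-1.316-0.683>0.\qquad∎$$

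### A.4. Proof of Lemma 4

Each of the first $k-1$ colors consists of $B$ disjoint chains of length $n$ and a best candidate above all of them. The last color is a single chain of length $n$, with top element $x$. There are no other relations.

Let $\sigma$ be the latest arrival time in $M\setminus\{x\}$. Let $A$ be the event that nobody is selected up to and including time $\sigma$.

**Before $\sigma$.** Condition on the arrival times of $M\setminus\{x\}$, and let $w$ be the candidate that arrives at $\sigma$. In $P\setminus\{w\}$, the $B$ chains below $w$ and the chain of $x$ are isomorphic components. A color-blind algorithm is equally likely to select from each of them before $\sigma$. So it selects from the chain of $x$ before $\sigma$ with probability at most $1/(B+1)$.

**After $\sigma$.** The probability of selecting $x$ after $\sigma$ is at most
$$\int_0^1\mathbf P(A,\ \sigma<\tau\mid\tau_x=\tau)\,d\tau.$$
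The event $\{A,\ \sigma<\tau\}$ depends on the last color only through the times and relative ranks of its arrivals before $\tau$. Given the number of these arrivals, their times and ranks have the same law with or without the conditioning. That number is $\mathrm{Bin}(n-1,\tau)$ with the conditioning and $\mathrm{Bin}(n,\tau)$ without it.

For each $\tau\in(0,1)$, the total variation distance between these two laws tends to zero as $n\to\infty$. By dominated convergence, the integral is at most $\mathbf E[(1-\sigma)\mathbf 1_A]+o(1)$, uniformly over algorithms.

**Combining the bounds.** The variable $X=-(k-1)\ln\sigma$ is standard exponential, and $(k-1)(1-\sigma)\le X$. For $B$ and $n$ large enough, and every $a\ge0$,
$$(k-1)y_x\le\mathbf E[X\mathbf 1_A]+\eta\le\mathbf E[(X-a)^+]+a\,\mathbf P(A)+\eta=e^{-a}+a\,\mathbf P(A)+\eta .$$
On $A$, the algorithm can succeed only by selecting $x$. Thus $s\le1-\mathbf P(A)+y_x$, and the lemma follows. ∎

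### A.5. Conditioning on selection

Correa et al. (2021) require each color to have probability between $1/(\alpha k)$ and $\alpha/k$, given that someone is selected.

Algorithm 1 selects a candidate below $x\in M$ only if $x$ is late and the good event for $x$ fails. This has probability $O(\delta/k)$. So it selects the color of $x$ with probability $y_x+O(\delta/k)$, and selects someone with probability $s+O(\delta)$. Theorem 1(i) therefore holds under their definition.

For part (ii), take the instance of Lemma 4 and an algorithm that selects only currently maximal candidates. Suppose it selects a candidate below $x$ after $\sigma$. Then $x$ arrives after $\sigma$, and so does the best of the members of its chain that precede it. This has probability at most $\mathbf E[(1-\sigma)^2]\le2/k^2$. Fairness in their sense thus gives
$$y_x\ge\frac{s}{\alpha k}-\frac2{k^2}-\frac1{B+1}.$$
Taking $B\ge k^2$, the proof of part (ii) goes through with an additional $O(1/k)$.

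## B. Proofs for Section 3

We use a standard backward estimate. Suppose that at most $d$ elements of each $Q\subseteq P$ are marked in $Q$. Call an arrival $z$ *marked* if it is marked in $P_z$.

**Lemma 5.** *Let $0<t\le\tau$. Given that $Q$ is the set of arrivals by time $\tau$, the probability $U(Q,\tau)$ that no marked arrival occurs in $(t,\tau]$ is at least $(t/\tau)^d$.*

*Proof.* We use induction on $n=|Q|$, the case $n=0$ being trivial. Conditioning on the last arrival,
$$\tau^nU(Q,\tau)=t^n+\int_t^\tau u^{n-1}\sum_{z\text{ unmarked in }Q}U(Q-z,u)\,du\ \ge\ t^n+(n-d)\int_t^\tau u^{n-1}(t/u)^d\,du=t^d\tau^{n-d}.\qquad∎$$

*Proof of Proposition 1.* Call a candidate a *record* if it is better than all earlier candidates of its color. Let $S_x(\tau)$ be the probability that the color of $x\in M$ has no record in $(t,\tau)$. Let $S^-_x(\tau)$ be the same probability with $x$ deleted. By Lemma 5 with $d=1$, both lie in $[t/\tau,1]$. The colors arrive independently, so
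$$y_x=\int_t^1S_x^-(\tau)\prod_{w\in M\setminus\{x\}}S_w(\tau)\,d\tau\ \ge\ \int_t^1(t/\tau)^k\,d\tau=\frac tk .$$
Since $S_x^-/S_x\in[t,1/t]$, every $y_x$ is within a factor $1/t$ of $\int_t^1\prod_{w\in M}S_w(\tau)\,d\tau$. Any two of them are therefore within a factor $t^{-2}$. ∎

*Proof of Proposition 2.* Let $t=e^{-1/k}$ and $Y(\tau)=(t/\tau)^k\ln(\tau/t)$. On $[t,1]$ we have
$$\tau Y'+Y\ge0,\qquad \tau Y'+kY=(t/\tau)^k.\tag{3}$$
Suppose $x$ arrives at time $\tau>t$ and is maximal in $Q=P_x$, and $m(Q)\le k$. The algorithm then selects $x$ with a probability $\varphi(Q,x,\tau)$, defined below. It rejects all other candidates.

Given that $Q$ is the set of arrivals by time $\tau$, let $y(Q,x,\tau)$ be the probability that $x$ has been selected, and let $V(Q,\tau)$ be the probability that nobody has. By Lemma 5, $V\ge(t/\tau)^k$ for any choice of $\varphi$. Conditioning on the last arrival, with $n=|Q|$,
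$$\tau^n\,y(Q,x,\tau)=\int_t^\tau u^{n-1}\Big[\varphi(Q,x,u)V(Q-x,u)+\sum_{z\in Q-x}y(Q-z,x,u)\Big]du.\tag{4}$$

We define $\varphi$ by induction on $n$ so that, for every $x$ maximal in $Q$, we have $y(Q,x,\cdot)\le Y$, with equality when $m(Q)\le k$. By (4), it suffices to make the bracket at most, or respectively equal to, $uY'(u)+nY(u)$.

If $m(Q)>k$, then $\varphi=0$ and the bracket is at most $(n-1)Y$, which suffices by (3). If $m(Q)\le k$, we need
$$\varphi(Q,x,u)\,V(Q-x,u)=uY'(u)+Y(u)+\sum_{z\in Q-x}\big(Y(u)-y(Q-z,x,u)\big).$$
The terms with $z$ not maximal in $Q$ vanish, because then $m(Q-z)=m(Q)$. There are at most $k-1$ other terms, each in $[0,Y(u)]$. By (3), the right side lies in $[0,(t/u)^k]$, so the equation determines some $\varphi\in[0,1]$.

This value depends only on $u$ and the isomorphism type of $(Q,x)$, so the algorithm is color-blind. Finally, $y_x=y(P,x,1)=Y(1)=1/(ek)$. ∎
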